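\documentclass{article}
\usepackage{times,amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\base}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tr}{\mathsf{T}}
\newcommand{\MSD}{\mathrm{MSD}}
\newcommand{\Tr}{\mathrm{Tr}}

\title{Tracking a Random Walk by Averaging in Social Networks:\\ A Tight Worst-Case Bound of $q^{2/3}\log^{2/3}(1/q)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks how well a social network can track a moving state when each individual keeps one belief and updates it by averaging. The state follows a random walk, every agent receives a noisy private signal, and $q\ll1$ is the ratio of the innovation variance to the variance of the signal noise. Each agent may place her own time-invariant, nonnegative weights on the beliefs and signals of her neighbors, with no symmetry requirement. This class contains both estimators of Shahrampour, Rakhlin and Jadbabaie. We prove that on a cycle every such rule has steady state mean-square deviation (MSD) per individual at least of order $q^{2/3}\log^{2/3}(1/q)$, in units of the noise variance. We then design weights that attain this order on any given connected network with at least $q^{-3/2}$ agents. The worst-case order is thereby determined exactly, and it improves on the orders $q^{1/2}$ and $q^{3/5}$ given by the known symmetric rules on the star and the cycle. Both bounds persist for a geometric random walk whose rate of change is sufficiently close to one from above. Finally, we show that one extra private variable per agent removes the logarithm on the cycle, so averaging single beliefs is suboptimal there by a factor of exact order $\log^{2/3}(1/q)$.
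\end{abstract}

\section{Introduction}

Repeated averaging is the standard model of learning by agents with limited memory \cite{degroot}. When the state of the world moves, the agents must also keep mixing in fresh signals, and they face a trade-off: a long memory suppresses noise but lags behind the state. This trade-off has been studied for rule-of-thumb learning \cite{acemoglu}, for best-responding and Bayesian agents \cite{frongillo,dasaratha}, and for adaptive networks \cite{zhao}. Shahrampour, Rakhlin and Jadbabaie \cite{srj} analyzed it for two single-consensus-step estimators, obtained from two decompositions of a global quadratic loss. Assuming a symmetric communication matrix and a signal weight common to all agents, they expressed the steady state mean-square deviation (MSD) through the spectrum of the matrix. Let the state be a simple random walk, and let $q$ be the ratio of the innovation variance to the observation noise variance. Optimized over the signal weight, their formulas for the first estimator on large networks have order $q^{1/2}$ on the star, $q^{3/5}$ on the cycle, and $q^{2/3}$ on the complete graph, as $q\to0$. It is natural to ask how much of this gap is due to the network and how much to the choice of weights and of the decomposition.

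We answer this question in the worst case over networks. We keep the form of the update in \cite{srj}, with one belief per agent, one exchange per period, and fixed nonnegative weights on the neighbors. We leave the weights otherwise free. For small $q$, and among connected networks with at least $q^{-3/2}$ agents, the best MSD that can be guaranteed has order
\begin{align*}
q^{2/3}\log^{2/3}(1/q).
\end{align*}
The upper bound is a construction that uses knowledge of the network and of $q$. Links are used in one direction only, and agents who ignore their own signals relay beliefs with a hierarchy of delays. The lower bound, which is our main result, holds on the cycle for all weights and all local convex decompositions of the loss. No periodicity, symmetry or common direction of flow is assumed. It rests on a trace inequality showing that the delays needed at different spatial scales must all be paid from one budget.

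Our next contribution is to locate the source of the logarithm. On a large cycle, a simple rule with one additional private variable per agent attains order $q^{2/3}$, and under Gaussian noise no protocol does better. Hence no choice of weights makes an estimator of the type in \cite{srj} order-optimal on the cycle, and the best choice misses by a factor of order $\log^{2/3}(1/q)$.

Closely related questions have been studied for noisy consensus. Optimal symmetric weights were computed in \cite{xiao}, and reversible weights were analyzed through hitting times in \cite{jo}. Lower bounds on lattices were proved in \cite{bamieh,tegling} for spatially invariant feedback. Asymmetry is known to speed up consensus \cite{hao}. The closest precedent for our construction is the work of Lin, Fardad and Jovanovi\'c \cite{lin}, who found that non-symmetric, spatially varying gains improve the coherence of a vehicle string. In those problems the noise intensity is prescribed. Here the agents also choose where noise enters, through their signal weights, and a lower bound has to cover all inhomogeneous choices. We are not aware of an earlier bound of this kind that goes beyond the order $q^{2/3}$ imposed by communication delay. Two of our tools are classical: the spectral factorization of passage times of birth and death chains \cite{km}, and dyadic hierarchies of waiting times, which appear in models of anomalous diffusion \cite{hk}.

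\section{Preliminaries}

\subsection{State and Observation Model}

We use the model of \cite{srj}. The agents are $\mathcal{V}=\{1,\dots,N\}$, and the scalar state and the private signals obey
\begin{align*}
x_{t+1}=ax_t+r_t,\qquad y_{i,t}=x_t+w_{i,t}.
\end{align*}
The {\it rate of change} $a$ is known. The {\it innovations} $r_t$ and the {\it observation noises} $w_{i,t}$ are independent, with mean zero and variances $\sigma_r^2>0$ and $\sigma_w^2>0$. The initial state and beliefs have finite variance and are independent of them. We set
\begin{align*}
q\triangleq\frac{\sigma_r^2}{\sigma_w^2},\qquad \tau_q\triangleq q^{-1/3}\log^{2/3}(1/q).
\end{align*}
The letters $c,C,q_0,\tau_0$ denote positive absolute constants, which may change from line to line.

\subsection{Communication Structure}

The network is a connected undirected graph $\mathcal{G}$ on $\mathcal{V}$, and $\mathcal{N}_i$ consists of $i$ and her neighbors. A matrix is {\it admissible} if it is nonnegative, its rows sum to one, and its $i$-th row is supported on $\mathcal{N}_i$. We write $C_N$ for the cycle on $N\geq3$ vertices.

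\subsection{Estimate Updates}

\begin{definition}[Averaging Rule]\label{def:rule}
An averaging rule consists of admissible matrices $P=[p_{ij}]$ and $H=[h_{ij}]$ and signal weights $\alpha_1,\dots,\alpha_N\in[0,1]$. The beliefs are updated by
\begin{align}
\hat{x}_{i,t+1}=a\bigg(\sum_{j}p_{ij}\hat{x}_{j,t}+\alpha_i\Big(\sum_j h_{ij}y_{j,t}-\hat{x}_{i,t}\Big)\bigg).\label{update}
\end{align}
\end{definition}

The two estimators of \cite{srj} have $P$ symmetric, $\alpha_i\equiv\alpha$, and $H=I_N$ or $H=P$. A general $H$ lets agent $i$ take any convex combination of the losses in her neighborhood as her local loss. Every convex combination of the beliefs and signals in $\mathcal{N}_i$ can be written as the bracket in \eqref{update}. As in \cite{srj}, the net weight $p_{ii}-\alpha_i$ on one's own belief is allowed to be negative.

\subsection{Error Process}

Let $\Lambda\triangleq\mathrm{diag}(\alpha_1,\dots,\alpha_N)$ and $K\triangleq P-\Lambda$. We call the rule {\it stable} if the spectral radius of $aK$ is less than one.

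\begin{lemma}\label{lem:error}
For a stable rule, $\MSD_i\triangleq\lim_{t\to\infty}\Ex(\hat{x}_{i,t}-x_t)^2$ equals $\sigma_r^2R_i+\sigma_w^2W_i$, where
\begin{align}
R_i\triangleq\sum_{t\geq0}a^{2t}\big(\base_i^\tr K^t\one\big)^2,\qquad W_i\triangleq\sum_{t\geq0}a^{2t+2}\big\|\base_i^\tr K^t\Lambda H\big\|^2.\label{RW}
\end{align}
\end{lemma}

When $K$ is nonnegative and $H=I_N$, these sums have a useful interpretation. A walker starts at $i$. From $v$ it moves to $j$ with probability $K_{vj}$, or stops and {\it samples} the signal of $v$ with probability $\alpha_v$. If $\zeta\geq0$ and $X$ are the time and the place of sampling, then
\begin{align}
R_i=\sum_{t\geq0}a^{2t}\,\Pb_i(\zeta\geq t)^2,\qquad W_i=\sum_{t\geq0}a^{2t+2}\sum_j\Pb_i(\zeta=t,X=j)^2.\label{walker}
\end{align}
For $a=1$, the term $R_i$ measures the age of the information used by $i$, and $W_i$ is the probability that two independent walkers sample the same signal.

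\section{Social Learning: The Limits of Averaging}

In this section, we bound the performance of averaging rules from both sides. The measure of performance is that of \cite{srj}.

\begin{definition}[Mean-Square Deviation]
The MSD of a stable rule is $\MSD\triangleq\frac1N\sum_i\MSD_i$. Its infimum over the stable averaging rules on $\mathcal{G}$ is denoted by $\MSD^*(\mathcal{G})$.
\end{definition}

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $q\leq q_0$, $|a|\geq1$ and $N\geq3$. Every stable averaging rule on the cycle $C_N$ satisfies
\begin{align*}
\MSD\geq c\,\sigma_w^2\,q^{2/3}\log^{2/3}(1/q).
\end{align*}
\end{theorem}

The bound concerns the average over agents, so it cannot be avoided by sacrificing a few of them. The next theorem shows that no large connected network is worse than the cycle by more than a constant factor.

\begin{theorem}[Upper Bound]\label{thm:upper}
Let $\tau\geq4$ be a power of two and let $|a|\leq1+\frac{1}{100\tau}$. Every connected network with $N\geq\tau^4$ agents has a stable averaging rule, with $H=I_N$ and $K$ nonnegative, such that
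\begin{align*}
\MSD\leq C\bigg(\sigma_r^2\,\tau+\sigma_w^2\,\frac{\log^2\tau}{\tau^2}\bigg).
\end{align*}
\end{theorem}

\begin{corollary}\label{cor:main}
Let $q\leq q_0$, $1\leq|a|\leq1+1/\tau_q$ and $N\geq q^{-3/2}$. With the maximum taken over connected networks on $N$ agents,
\begin{align*}
c\,\sigma_w^2\,q^{2/3}\log^{2/3}(1/q)\leq\MSD^*(C_N)\leq\max_{\mathcal{G}}\MSD^*(\mathcal{G})\leq C\,\sigma_w^2\,q^{2/3}\log^{2/3}(1/q).
\end{align*}
\end{corollary}
\begin{proof}
The lower bound is Theorem \ref{thm:lower}. For the upper bound, apply Theorem \ref{thm:upper} with the power of two in $(\tau_q/200,\tau_q/100]$. For small $q$ we have $\tau\geq4$, $\tau^4\leq q^{-3/2}$ and $\log\tau\leq\log(1/q)$. Finally, $q\tau_q=\log^2(1/q)/\tau_q^2=q^{2/3}\log^{2/3}(1/q)$.
\end{proof}

Thus every large connected network, including the star and the cycle, can come within a factor $O(\log^{2/3}(1/q))$ of what the first estimator of \cite{srj} achieves on the complete graph. The choice of decomposition does not affect the worst-case order, since the lower bound allows every $H$ and the upper bound uses private signals only. The MSD is continuous on the relatively open set of stable rules. Hence $\MSD^*$ is unchanged if all signal weights and all weights on edges are required to be positive.

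\subsection*{The Origin of the Logarithm}

The construction is easiest to describe on a line. Write $\tau=2^J$, and for $n\in\Z$ let
\begin{align}
g_n\triangleq\max\{1,\,2^{j(n)}/J\},\qquad j(n)\triangleq\max\{j\leq J: 2^j\text{ divides }n\}.\label{delays}
\end{align}
An odd agent $n$ gives weight $1/\tau$ to her signal and the rest to the belief of agent $n+1$. An even agent ignores her signal, gives weight $1/g_n$ to the belief of agent $n+1$, and keeps the rest for her own. She therefore delays the walker by $g_n$ periods on average. Each of the $J$ dyadic scales adds about $1/J$ to the mean delay per agent, so the walker has constant speed and samples after $O(\tau)$ periods. At distance $k\leq\tau$, its arrival time is spread over about $k/J$ periods. Summing over $k$ gives $W_i=O(\tau^{-2}\sum_{k\leq\tau}J/k)=O(J^2/\tau^2)$.

The following lemma states that both factors of $J$ are unavoidable. It is the core of Theorem \ref{thm:lower}.

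\begin{lemma}\label{lem:local}
Consider a continuous-time walker on $\Z$ that jumps from $j$ to $j\pm1$ at rates $p_{j,j\pm1}\geq0$, with sum at most one, and that stops and samples at $j$ at rate $\alpha_j\in[0,1]$. Let $u_t(i,j)$ be the probability that, started at $i$, it is at $j$ and has not stopped by time $t$. Define
\begin{align*}
S(t)\triangleq\sum_ju_t(0,j),\qquad V_i\triangleq\sum_j\alpha_j^2\int_0^\infty u_t(i,j)^2\,dt.
\end{align*}
If $\tau\geq\tau_0$, $\int_0^\infty S(t)^2dt\leq\tau$ and $V_0\leq\log^2\tau/\tau^2$, then
\begin{align*}
\sum_{|i|\leq384\tau}V_i\geq c\,\frac{\log^2\tau}{\tau}.
\end{align*}
\end{lemma}

In the proof, an entropy argument shows that the sampling location is evenly spread at most of the scales between $\sqrt\tau$ and $\tau$. Each block at such a scale contributes noise in inverse proportion to the spread of its passage time, which is controlled by the small eigenvalues of the block. The eigenvalues available to all blocks together are limited by the trace of a Green function, and this trace is $O(\tau)$.

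\section{The Impact of Private Memory on Social Learning}

We now compare averaging rules with general protocols on the cycle. By a {\it protocol} we mean any scheme in which information crosses at most one edge per period. That is, $\hat{x}_{i,t}$ is a function of the initial beliefs and of the signals $y_{j,s}$ with $s<t$ and $\mathrm{dist}(i,j)\leq t-s$.

\begin{proposition}\label{prop:memory}
Let $a=1$, $q\leq1$ and $\mathcal{G}=C_N$.
\begin{description}
\item[(a)] If $N\geq q^{-1/3}$ and $\alpha=q^{1/3}$, the protocol
\begin{align*}
z_{i,t+1}=(1-\alpha)z_{i,t}+\alpha y_{i,t},\qquad \hat{x}_{i,t+1}=(1-\alpha)\hat{x}_{i+1,t}+\alpha z_{i,t},
\end{align*}
in which $z_{i,t}$ is never communicated, has $\MSD_i\leq3\sigma_w^2q^{2/3}$ for every $i$.
\item[(b)] If the noises are Gaussian, every protocol has $\Ex(\hat{x}_{i,t}-x_t)^2\geq\sigma_w^2q^{2/3}/13$ for all $i$ and all $t\geq\lceil q^{-1/3}\rceil$.
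\end{description}
\end{proposition}
\begin{proof}
(a) Formula \eqref{walker} applies to the system of $2N$ variables. The walker makes $k$ moves along the cycle, enters a private variable, waits $l$ periods and samples. This has probability $\alpha^2(1-\alpha)^{k+l}$, and $\zeta=k+l+1$. Hence $R_i\leq1+\Ex\zeta=2/\alpha$. Given $k+l=t$, at most $1+t/N\leq1+\alpha t$ values of $k$ lead to the same agent. Every signal is therefore sampled with probability at most $\alpha^2(1+\alpha t)(1-\alpha)^t\leq\alpha^2$, and $W_i\leq\alpha^2$.

(b) Let $n=\lceil q^{-1/3}\rceil$. Reveal the initial data, all states and signals up to time $t-n$, and the deviations of $r_{t-n},\dots,r_{t-1}$ from their sample mean. The remaining unknown $x_t-x_{t-n}$ is independent of these and has law $\mathcal{N}(0,n\sigma_r^2)$. It enters at most $3n^2$ further signals available to $i$, each time with a coefficient in $[0,1]$. Its posterior precision is at most $1/(n\sigma_r^2)+3n^2/\sigma_w^2\leq13q^{-2/3}/\sigma_w^2$.
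\end{proof}

For $a=1$, small $q$, Gaussian noise and $N\geq q^{-3/2}$, Corollary \ref{cor:main} and Proposition \ref{prop:memory} show that the best averaging rule on the cycle is worse than the best protocol by a factor $\Theta(\log^{2/3}(1/q))$. A private variable lets an agent smooth her own signal without delaying the information that passes through her. A single belief has to serve both purposes. A benefit from one remembered value was also observed in \cite{frongillo}, for a different dynamics on the complete graph.

\section{Conclusion}

We determined how far the estimators of \cite{srj} can be improved, in the worst case over large connected networks, by changing the communication weights, the signal weights and the decomposition of the loss. For a slowly moving random walk the answer is $q^{2/3}\log^{2/3}(1/q)$, and the cycle is a worst network up to constants. The lower bound is specific to one belief per agent and time-invariant, nonnegative weights on the neighbors. It does not cover negative weights on neighbors or weights that change over time. The two bounds are shown to match only for $1\leq|a|\leq1+1/\tau_q$, and we have not attempted to optimize the constants.

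\begin{thebibliography}{99}

\bibitem{degroot} M.~H. DeGroot, ``Reaching a consensus,'' \emph{Journal of the American Statistical Association}, vol.~69, pp. 118--121, 1974.

\bibitem{acemoglu} D.~Acemoglu, A.~Nedi\'c, and A.~Ozdaglar, ``Convergence of rule-of-thumb learning rules in social networks,'' in \emph{47th IEEE Conference on Decision and Control}, 2008, pp. 1714--1720.

\bibitem{frongillo} R.~M. Frongillo, G.~Schoenebeck, and O.~Tamuz, ``Social learning in a changing world,'' in \emph{Internet and Network Economics}, 2011, pp. 146--157.

\bibitem{dasaratha} K.~Dasaratha, B.~Golub, and N.~Hak, ``Learning from neighbors about a changing state,'' arXiv:1801.02042.

\bibitem{zhao} X.~Zhao, S.-Y. Tu, and A.~H. Sayed, ``Diffusion adaptation over networks under imperfect information exchange and non-stationary data,'' arXiv:1112.6212.

\bibitem{srj} S.~Shahrampour, A.~Rakhlin, and A.~Jadbabaie, ``Online learning of dynamic parameters in social networks,'' in \emph{Advances in Neural Information Processing Systems}, 2013. arXiv:1310.0432.

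\bibitem{xiao} L.~Xiao, S.~Boyd, and S.-J. Kim, ``Distributed average consensus with least-mean-square deviation,'' \emph{Journal of Parallel and Distributed Computing}, vol.~67, pp. 33--46, 2007.

\bibitem{jo} A.~Jadbabaie and A.~Olshevsky, ``Scaling laws for consensus protocols subject to noise,'' arXiv:1508.00036.

\bibitem{bamieh} B.~Bamieh, M.~R. Jovanovi\'c, P.~Mitra, and S.~Patterson, ``Coherence in large-scale networks: Dimension-dependent limitations of local feedback,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, pp. 2235--2249, 2012.

\bibitem{tegling} E.~Tegling, P.~Mitra, H.~Sandberg, and B.~Bamieh, ``On fundamental limitations of dynamic feedback control in regular large-scale networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~64, pp. 4936--4951, 2019.

\bibitem{hao} H.~Hao and P.~Barooah, ``Improving convergence rate of distributed consensus through asymmetric weights,'' arXiv:1203.2717.

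\bibitem{lin} F.~Lin, M.~Fardad, and M.~R. Jovanovi\'c, ``Optimal control of vehicular formations with nearest neighbor interactions,'' arXiv:1112.4113.

\bibitem{km} S.~Karlin and J.~McGregor, ``Coincidence properties of birth and death processes,'' \emph{Pacific Journal of Mathematics}, vol.~9, pp. 1109--1140, 1959.

\bibitem{hk} B.~A. Huberman and M.~Kerszberg, ``Ultradiffusion: the relaxation of hierarchical systems,'' \emph{Journal of Physics A}, vol.~18, pp. L331--L336, 1985.

\end{thebibliography}

\section*{Supplementary Material}

\textbf{\emph{Proof of Lemma \ref{lem:error}}}. Let $\xi_t=\hat{x}_t-x_t\one$. Since $K\one+\Lambda H\one=\one$, the update \eqref{update} gives
\begin{align*}
\xi_{t+1}=aK\xi_t+a\Lambda Hw_t-r_t\one.
\end{align*}
Iterate this recursion. By stability the initial term vanishes in mean square, and by independence the variances of the other terms add up to $\sigma_r^2R_i+\sigma_w^2W_i$. \qed

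\bigskip
\noindent\textbf{\emph{Proof of Lemma \ref{lem:local}}}. Kill the walker at an additional constant rate $\kappa=1/(8\tau)$. For this killed walker, let
\begin{align*}
G(i,j)=\int_0^\infty e^{-\kappa t}u_t(i,j)\,dt
\end{align*}
be the Green function, and let $F(i,j)$ be the probability of ever visiting $j$ from $i$. The strong Markov property gives $G(i,j)=F(i,j)G(j,j)$. Since steps go to nearest neighbors, $F(i,j)=F(i,v)F(v,j)$ whenever $v$ lies between $i$ and $j$. The total rate of leaving a site is at most $3$, so $G(j,j)\geq1/3$. Also $\sum_jG(0,j)\leq8\tau$.

\medskip
\noindent\emph{Step 1: an interval with small trace.}
The function $S$ is nonincreasing, so $4\tau S(4\tau)^2\leq\tau$ and $S(4\tau)\leq1/2$. The number $m(j)=\alpha_jG(0,j)$ is the probability that the killed walker from $0$ samples at $j$. Its total is at least $\frac12e^{-4\kappa\tau}\geq\frac14$.

The sites with $F(0,j)\geq1/16$ form an interval containing $0$. On it $G(j,j)\leq16G(0,j)$, so it is finite. The $m$-mass beyond either end is less than $1/16$, because the walker must first visit the site next to that end. The interval therefore has mass at least $1/8$. After reflecting $\Z$ if necessary, its nonnegative part $\mathcal{I}=[0,\ell]$ satisfies
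\begin{align}
m(\mathcal{I})\geq\frac1{16},\qquad\sum_{j\in\mathcal{I}}G(j,j)\leq128\tau,\qquad|\mathcal{I}|\leq384\tau.\label{trace}
\end{align}
Let $\nu$ be the restriction of $m$ to $\mathcal{I}$, normalized to a probability. For $0\leq i\leq j\leq\ell$ we have $G(0,j)=F(0,i)G(i,j)\leq G(i,j)$, and hence
\begin{align}
\alpha_jG(i,j)\geq\nu(j)/16.\label{dominate}
\end{align}
By Cauchy--Schwarz, $G(0,j)^2\leq4\tau\int_0^\infty u_t(0,j)^2dt$. Therefore
\begin{align}
\sum_j\nu(j)^2\leq2^{10}\tau V_0\leq2^{10}\,\frac{\log^2\tau}{\tau}.\label{spread}
\end{align}

\medskip
\noindent\emph{Step 2: long intervals can be isolated.}
For $i<j$, let $\Phi(i,j)=F(i,j)F(j,i)=\prod_{v=i}^{j-1}\Phi(v,v+1)$ be the probability of a round trip. Counting the first sojourn at $v$, and the time spent at $v$ after a round trip to $v+1$, gives
\begin{align*}
G(v,v)\geq\tfrac13+\Phi(v,v+1)G(v,v).
\end{align*}
Thus $\Phi(v,v+1)\leq\exp(-1/(3G(v,v)))$. If $[i,j-1]\subset\mathcal{I}$, then Cauchy--Schwarz and \eqref{trace} yield
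\begin{align}
\Phi(i,j)\leq\exp\bigg(-\frac{(j-i)^2}{384\tau}\bigg).\label{roundtrip}
\end{align}
Let $B\subset\mathcal{I}$ be an interval with $|B|\geq96\sqrt\tau$, made of four equal quarters $B_1,\dots,B_4$ from left to right. Let $b_-$ and $b_+$ be the sites just outside $B$, and let $G_B$ be the Green function of the walker that is also killed on leaving $B$. For $i\in B_2$ and $j\in B_3$,
\begin{align*}
G(i,j)-G_B(i,j)&\leq F(i,b_-)G(b_-,j)+F(i,b_+)G(b_+,j)\\
&=\big(\Phi(b_-,i)+\Phi(j,b_+)\big)G(i,j).
\end{align*}
We have $\Phi(b_-,i)\leq\Phi(b_-+1,i)$, and both $i-(b_-+1)$ and $b_+-j$ are at least $24\sqrt\tau$. By \eqref{roundtrip}, both round trip probabilities are at most $e^{-3/2}<1/4$. Together with \eqref{dominate}, this gives
\begin{align}
\alpha_jG_B(i,j)\geq\nu(j)/32\qquad(i\in B_2,\ j\in B_3).\label{isolated}
\end{align}

\medskip
\noindent\emph{Step 3: the noise contributed by one interval.}
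Let $A$ be the tridiagonal matrix with
\begin{align*}
A_{jj}=p_{j,j-1}+p_{j,j+1}+\alpha_j+\kappa,\qquad A_{j,j\pm1}=-p_{j,j\pm1}.
\end{align*}
Let $\bar{A}$ be the symmetric tridiagonal matrix with the same diagonal and with $\bar{A}_{j,j+1}=-\sqrt{p_{j,j+1}p_{j+1,j}}$. For a finite interval $B$, the principal submatrices $A_B$ and $\bar{A}_B$ have the same characteristic polynomial, by the three-term recurrence. Their eigenvalues are therefore real, and they are positive because $A_B$ is strictly diagonally dominant. We have $G_B=A_B^{-1}$. Define
\begin{align*}
\theta_B\triangleq\Big(\sum_\mu\mu^{-2}\Big)^{1/2},
\end{align*}
where $\mu$ runs over the eigenvalues of $A_B$ with multiplicity.

For $i\leq j$ in $B$, let $B'$ and $B''$ be the parts of $B$ strictly to the left of $i$ and strictly to the right of $j$. Cramer's rule, with empty determinants equal to one, gives
\begin{align*}
\big[(z+A_B)^{-1}\big]_{ij}=\frac{\det(z+A_{B'})\det(z+A_{B''})}{\det(z+A_B)}\prod_{v=i}^{j-1}p_{v,v+1}.
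\end{align*}
For $z=\sqrt{-1}\,\omega$ with $\omega$ real, the modulus of the numerator is at least its value at $z=0$. Hence
\begin{align*}
\Big|\big[(z+A_B)^{-1}\big]_{ij}\Big|^2\geq G_B(i,j)^2\prod_\mu\big(1+\omega^2/\mu^2\big)^{-1}\geq G_B(i,j)^2e^{-\omega^2\theta_B^2}.
\end{align*}
Since $u_t(i,j)\geq[e^{-tA_B}]_{ij}\geq0$, Plancherel's theorem implies
\begin{align*}
\int_0^\infty u_t(i,j)^2dt\geq\frac{G_B(i,j)^2}{2\sqrt\pi\,\theta_B}\geq\frac{G_B(i,j)^2}{4\theta_B}.
\end{align*}
For $B$ as in Step 2, we combine this with \eqref{isolated} and with $|B_2|\sum_{j\in B_3}\nu(j)^2\geq\nu(B_3)^2$ to get
\begin{align}
\sum_{i\in B_2}\sum_{j\in B_3}\alpha_j^2\int_0^\infty u_t(i,j)^2dt\geq2^{-12}\,\frac{\nu(B_3)^2}{\theta_B}.\label{oneblock}
\end{align}

\medskip
\noindent\emph{Step 4: most blocks are balanced.}
Let $J_0$ and $J_1$ be the least integers with $4^{J_0}\geq96\sqrt\tau$ and $4^{J_1}\geq384\tau$. Put
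\begin{align*}
M=J_1-J_0=\tfrac12\log_4\tau+O(1).
\end{align*}
A {\it block} is an interval $[k4^s,(k+1)4^s)\subset[0,4^{J_1})$ with integers $k$ and $J_0<s\leq J_1$, and with positive $\nu$-mass. The total mass of all blocks is $M$. A block $B$ is {\it balanced} if each of its quarters has mass between $\nu(B)/8$ and $\nu(B)/2$. Let $\eta(B)\leq1$ be the entropy, in base $4$, of the division of its mass among its quarters. By compactness, there is an absolute $c>0$ such that $\eta(B)\leq1-c$ for every unbalanced block.

Divide $[0,4^{J_1})$ into cells of length $4^{J_0}$. By the chain rule, the entropy of the cell containing a $\nu$-random site is $\sum_B\nu(B)\eta(B)$. By Jensen's inequality, Cauchy--Schwarz and \eqref{spread}, this entropy is at least
\begin{align*}
-\log_4\sum_{\text{cells}}\nu(\text{cell})^2\geq-\log_4\Big(4^{J_0}\sum_j\nu(j)^2\Big)\geq M-O(\log\log\tau).
\end{align*}
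The unbalanced blocks therefore have total mass $O(\log\log\tau)$.

Note that
\begin{align}
\nu(B')\leq\nu(B)/2\quad\text{whenever $B'\subsetneq B$ are blocks and $B$ is balanced.}\label{halving}
\end{align}
The balanced blocks not contained in $\mathcal{I}$ all contain $\ell$, so they are nested, and their total mass is at most $2$ by \eqref{halving}. Let $\mathcal{B}$ be the family of balanced blocks contained in $\mathcal{I}$. For $\tau\geq\tau_0$ we obtain
\begin{align}
\sum_{B\in\mathcal{B}}\nu(B)\geq M/2.\label{mass}
\end{align}
A pair $(i,j)\in B_2\times B_3$ determines $B$ as the smallest block containing both sites. We may thus add \eqref{oneblock} over $\mathcal{B}$ without counting any pair twice:
\begin{align}
\sum_{i\in\mathcal{I}}V_i\geq2^{-18}\sum_{B\in\mathcal{B}}\frac{\nu(B)^2}{\theta_B}.\label{allblocks}
\end{align}

\medskip
\noindent\emph{Step 5: all scales share one budget.}
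For $s>0$, let $f_s(\mu)=(1+s\mu)^{-2}$, a positive convex function of $\mu>0$. We need two facts.

First, $\theta_B>s$ implies $\Tr f_s(\bar{A}_B)\geq1/4$. Indeed, if some eigenvalue has $s\mu\leq1$, its term alone is at least $1/4$. Otherwise every term is at least $(2s\mu)^{-2}$, and the sum is at least $\theta_B^2/(4s^2)$.

Second, for any family of disjoint intervals $B\subset\mathcal{I}$,
\begin{align*}
\sum_B\Tr f_s(\bar{A}_B)\leq\Tr f_s(\bar{A}_{\mathcal{I}}).
\end{align*}
This is Peierls' inequality. Extend orthonormal eigenvectors of the matrices $\bar{A}_B$ by zero. They form an orthonormal family, and each such vector $\psi$, with eigenvalue $\mu$, satisfies $f_s(\mu)=f_s(\psi^\tr\bar{A}_{\mathcal{I}}\psi)\leq\psi^\tr f_s(\bar{A}_{\mathcal{I}})\psi$ by Jensen's inequality.

Set $\Theta=2^{14}\tau/M$, and call $B\in\mathcal{B}$ {\it slow} if $\theta_B>\Theta\nu(B)$. For $k\geq1$, consider the slow blocks with $2^{-k}<\nu(B)\leq2^{1-k}$. They are disjoint by \eqref{halving}, and each has $\theta_B>s_k\triangleq2^{-k}\Theta$. By the two facts, there are at most $4\Tr f_{s_k}(\bar{A}_{\mathcal{I}})$ of them. With $\mu$ running over the eigenvalues of $A_{\mathcal{I}}$, it follows that
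\begin{align*}
\sum_{B\text{ slow}}\nu(B)\leq\frac8\Theta\sum_\mu\frac1\mu\sum_{k\geq1}\frac{s_k\mu}{(1+s_k\mu)^2}\leq\frac{32}{\Theta}\Tr A_{\mathcal{I}}^{-1}\leq\frac{2^{12}\tau}{\Theta}=\frac M4.
\end{align*}
The second inequality uses $\sum_k\min\{s_k\mu,1/(s_k\mu)\}\leq4$. The third uses $G_{\mathcal{I}}(j,j)\leq G(j,j)$ and \eqref{trace}.

By \eqref{mass}, the blocks of $\mathcal{B}$ that are not slow have total mass at least $M/4$. Each of them satisfies $\nu(B)^2/\theta_B\geq\nu(B)/\Theta$. Now \eqref{allblocks} gives
\begin{align*}
\sum_{i\in\mathcal{I}}V_i\geq2^{-18}\,\frac{M}{4\Theta}=2^{-34}\,\frac{M^2}{\tau},
\end{align*}
which proves the lemma. \qed

\bigskip
\noindent\textbf{\emph{Proof of Theorem \ref{thm:lower}}}. We first pass to continuous time, which also deals with negative diagonal entries of $K$. Let
\begin{align*}
U_t=e^{-t(I_N-K)}=\sum_{k\geq0}e^{-t}\frac{t^k}{k!}K^k.
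\end{align*}
Since $I_N-K=(I_N-P)+\Lambda$, this is the nonnegative transition kernel of a walker on the cycle with jump rates $p_{j,j\pm1}$ and stopping rates $\alpha_j$. The Poisson weights sum to one over $k$ and integrate to one over $t$. By Jensen's inequality, \eqref{RW} and $|a|\geq1$,
\begin{align*}
R_i\geq\int_0^\infty(\base_i^\tr U_t\one)^2dt,\qquad W_i\geq\int_0^\infty\|\base_i^\tr U_t\Lambda H\|^2dt.
\end{align*}
Each row of $H$ is a probability vector with at most three nonzero entries. Every nonnegative vector $v$ therefore satisfies
\begin{align*}
\|v^\tr H\|^2\geq\sum_jv_j^2\sum_kh_{jk}^2\geq\|v\|^2/3.
\end{align*}
Extend the rates periodically to $\Z$, and let $u_t$ and $V_i$ be as in Lemma \ref{lem:local}. Then $[U_t]_{ij}=\sum_{j'\equiv j}u_t(i,j')$, and the square of a sum of nonnegative terms is at least the sum of their squares. Reading the indices of $R$ and $W$ modulo $N$, we get
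\begin{align}
\int_0^\infty\Big(\sum_ju_t(i,j)\Big)^2dt\leq R_i,\qquad V_i\leq3W_i.\label{lift}
\end{align}

Let $\tau=\tau_q$ and $E=q\tau=q^{2/3}\log^{2/3}(1/q)$. For $q\leq q_0$ we have $\tau\geq\tau_0$ and $\log\tau\geq\frac13\log(1/q)$, so $\log^2\tau/\tau^2\geq E/9$. Put $d_i=qR_i+W_i$, and let $\bar{d}=\MSD/\sigma_w^2$ be the average of the $d_i$. If $\bar{d}>E/54$, we are done, so assume the opposite.

Let $n=\lfloor384\tau\rfloor$. Averaging over the cycle shows that some agent, whom we label $0$, satisfies
\begin{align*}
d_0+\frac1{2n+1}\sum_{i=-n}^nd_i\leq2\bar{d}.
\end{align*}
By \eqref{lift}, we have $\int_0^\infty S(t)^2dt\leq2\bar{d}/q\leq\tau$ and $V_0\leq6\bar{d}\leq\log^2\tau/\tau^2$. Lemma \ref{lem:local} then yields
\begin{align*}
c\,\frac{\log^2\tau}{\tau}\leq\sum_{i=-n}^nV_i\leq6(2n+1)\bar{d}.
\end{align*}
Hence $\bar{d}\geq c\log^2\tau/\tau^2\geq cE$. \qed

\bigskip
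\noindent\textbf{\emph{Proof of Theorem \ref{thm:upper}}}. Write $\tau=2^J$ and $\alpha=1/\tau$, and let $g_n$ be given by \eqref{delays}. Then $g_n=1$ for odd $n$, and $g_n\leq\tau$ for all $n$. Over any $k\geq1$ consecutive integers,
\begin{align}
\sum_ng_n\leq2k+\tau,\qquad\max_ng_n\geq\frac{\min\{k,\tau\}}{2J}.\label{gfacts}
\end{align}
For the first bound, use $g_n\leq1+J^{-1}\sum_{j=1}^J2^j\,\mathbb{I}\{2^j\text{ divides }n\}$ and note that at most $k2^{-j}+1$ of the integers are multiples of $2^j$. For the second, note that one of them is a multiple of the largest power of two not exceeding $\min\{k,\tau\}$.

\medskip
\noindent\emph{Step 1: a small subtree to receive the walkers.}
Take a rooted spanning tree of $\mathcal{G}$, and let $m=\tau^3+1\leq N$. Let $o$ be a deepest vertex whose subtree has at least $m$ vertices. Starting from $\{o\}$, add whole subtrees of children of $o$ until there are at least $m$ vertices. Each added subtree has fewer than $m$ vertices, so the resulting tree $T$, rooted at $o$, has $m\leq|T|\leq2m$. The tree path to $o$ from a vertex outside $T$ meets $T$ only at $o$.

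Define the {\it level} of a vertex to be its tree distance to $o$ if it lies in $T$, and minus that distance otherwise. If $T$ has a vertex of level $\tau^2$, let $d=\tau^2$ and let $\mathcal{S}$ consist of one such vertex. Otherwise, the $|T|-1\geq\tau^3$ vertices of positive level occupy fewer than $\tau^2$ levels. Some level $d\geq1$ then has at least $\tau$ vertices, and we let $\mathcal{S}$ be that level. In both cases,
\begin{align}
e^{-d/(3\tau)}/|\mathcal{S}|\leq C/\tau.\label{exit}
\end{align}

\medskip
\noindent\emph{Step 2: the weights.}
Call an agent {\it active} if she is outside $T$ or is a proper ancestor in $T$ of a member of $\mathcal{S}$. Each active agent $v$ has a distribution $\phi_v$ on her neighbors of the next higher level. For $v\notin T$, it is the point mass at the next vertex toward $o$. For $v\in T$, it gives each child in $T$ a probability proportional to the number of members of $\mathcal{S}$ in that child's subtree. Following these distributions from $o$, or from outside $T$, leads to a uniformly random member of $\mathcal{S}$. Let $H=I_N$, and define the weights by
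\begin{align*}
&\text{$v$ active, of odd level:}&&\alpha_v=\alpha,&&p_{vv}=\alpha,&&p_{vj}=(1-\alpha)\phi_v(j),\\
&\text{$v$ active, of even level $n$:}&&\alpha_v=0,&&p_{vv}=1-1/g_n,&&p_{vj}=\phi_v(j)/g_n,\\
&\text{$v$ not active:}&&\alpha_v=\alpha,&&p_{vv}=1,&&p_{vj}=0,
\end{align*}
for $j\neq v$. Then $P$ is admissible and $K\geq0$.

At an active agent of level $n$, the walker spends a geometric number of periods with mean $g_n$. It then advances, unless $n$ is odd and it samples, which has probability $\alpha$. At an inactive agent it stays until it samples, for a geometric number of periods with mean $\tau$. In particular, $\Pb_i(\zeta=t)\leq\alpha$ for all $i$ and $t$.

\medskip
\noindent\emph{Step 3: stability and lag.}
Let $\delta=1/(40\tau)$ and $\beta=1+\delta$, so that $|a|\leq\beta$ and $a^2\leq\beta$. A geometric variable $Y\geq1$ with mean $g\leq\tau$ satisfies
\begin{align*}
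\Ex\beta^Y=(1-g\delta/\beta)^{-1}\leq e^{2g\delta}.
\end{align*}
Start the walker at an active agent $i$, and let $k^*$ be the number of levels from $i$ to $\mathcal{S}$. For $0\leq k\leq k^*$, let $Y_k$ be the sum of the holding times at the first $k$ levels, and let $E_k$ be the event that the walker passes these levels without sampling. The event $E_k$ is independent of $Y_k$, and at least $(k-1)/2$ of the levels are odd. By \eqref{gfacts},
\begin{align}
Z_k\triangleq\Ex[\beta^{Y_k};E_k]\leq e^{2\delta(2k+\tau)}(1-\alpha)^{(k-1)/2}\leq2e^{-k/(3\tau)}.\label{Z}
\end{align}
Consequently, $\Ex_i\beta^\zeta\leq\alpha\sum_{k<k^*}Z_k+2Z_{k^*}\leq C$. The same bound holds for inactive $i$. Thus, for every agent,
\begin{align*}
\sum_{t\geq0}\beta^t\,\base_i^\tr K^t\one=\sum_{t\geq0}\beta^t\,\Pb_i(\zeta\geq t)\leq\frac{\beta}{\delta}\,\Ex_i\beta^\zeta\leq C\tau.
\end{align*}
Since $K\geq0$, the spectral radius of $\beta K$ is less than one, and the rule is stable. Moreover, \eqref{walker} gives, for every agent,
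\begin{align}
R_i\leq C\tau,\qquad W_i\leq\beta\alpha\,\Ex_i\beta^\zeta\leq C/\tau.\label{crude}
\end{align}

\medskip
\noindent\emph{Step 4: noise.}
Let $i\notin T$, so that $k^*\geq d$. We split the sum in \eqref{walker} according to the level at which the walker samples.

A geometric variable with mean $g$ has point masses at most $1/g$, and adding an independent variable preserves this bound. By \eqref{gfacts}, $\max_t\Pb(Y_k=t)\leq2J/\min\{k,\tau\}$ for $k\geq1$. For $k<k^*$, the probability of sampling at time $t$, exactly $k$ levels above $i$, is either zero or $\alpha\Pb(Y_k=t,E_k)$. Merging the agents of one level can only increase the sum of squares. By \eqref{Z}, these levels contribute to $W_i$ at most
\begin{align*}
\beta\alpha^2\bigg(1+\sum_{1\leq k<k^*}\frac{2J\,Z_k}{\min\{k,\tau\}}\bigg)\leq C\alpha^2J\sum_{k\geq1}\frac{e^{-k/(3\tau)}}{\min\{k,\tau\}}\leq\frac{CJ^2}{\tau^2}.
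\end{align*}

It remains to consider sampling in $\mathcal{S}$. The holding and sampling probabilities along the route depend only on the level. Hence, given $X\in\mathcal{S}$, the place $X$ is uniform on $\mathcal{S}$ and independent of $\zeta$. By \eqref{Z} and \eqref{exit}, this part of $W_i$ is at most
\begin{align*}
\frac{\beta}{|\mathcal{S}|}\sum_{t\geq0}\beta^t\,\Pb_i(\zeta=t,X\in\mathcal{S})^2\leq\frac{\beta\alpha}{|\mathcal{S}|}\cdot2Z_{k^*}\leq\frac{C}{\tau^2}.
\end{align*}

So $W_i\leq CJ^2/\tau^2$ for all $i\notin T$. The agents in $T$ form a fraction at most $2m/N\leq4/\tau$ of the network, so by \eqref{crude} they add at most $C/\tau^2$ to the average of $W_i$. Together with $R_i\leq C\tau$ and Lemma \ref{lem:error}, this proves the theorem. \qed

\end{document}
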